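\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}

\title{Noise Amplification in Single-Snapshot ESPRIT:\\ Worst-Case Stability with and without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-Snapshot ESPRIT (SS-ESPRIT) extracts $s$ frequencies from an $n\times n$ matrix computed from $M+1$ samples. We study the factor by which the error of this matrix can exceed the noise level, for small noise measured relative to the smallest nonzero singular value of the signal's Hankel matrix. We compute exactly the worst-case norm of the noise-free matrix. It is close to $\Gamma^{1/2}$, where $\Gamma=\binom{n+s}{s}/\binom ns$, and the amplification never exceeds $1+\sqrt{2\Gamma}$.

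For the square window we construct signals and noise with amplification at least $(1-o(1))\Gamma^{1/2}$ as $s^2/M\to\infty$. For the balanced window, amplification is bounded over all signals if and only if $s=O(\sqrt M)$. A separation of $\rho>2$ Rayleigh lengths gives a bound depending only on $\rho$. For $\rho<2$ and the square window, amplification can be exponential in $s^2/M$ once $s\ge C_\rho\sqrt{M\log M}$. For the subspace form of ESPRIT, with $M$ even and the balanced window, the worst case is $\Gamma^{1+o(1)}$ as $s^2/M\to\infty$. The lower bounds concern the matrix, not the frequency error.
\end{abstract}

\section{Introduction}

Consider the noisy samples
\begin{equation}\label{model}
y^\ep_k=y_k+\ep_k,\qquad y_k=\sum_{j=1}^s x_jz_j^k,\qquad z_j=e^{-2\pi i\om_j},\qquad k=0,\dots,M.
\end{equation}
The amplitudes $x_j$ are nonzero and the frequencies $\cS=\{\om_1,\dots,\om_s\}\subset\TT=\mathbb R/\mathbb Z$ are distinct. Let $\delta$ be the least distance between two frequencies. In units of the Rayleigh length (RL) $1/M$, the separation is $\rho=\delta M$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\dagger$ is the pseudo-inverse.

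\subsection{SS-ESPRIT and its amplification factor}

Choose a window $L$, put $n=M-L+1$, and assume $s\le L\le n$. The window is \emph{balanced} if $L=\lfloor (M+1)/2\rfloor$. It is \emph{square} if $L=n$, which is the balanced window for odd $M$.

Let $H=(y_{i+k})$ and $E=(\ep_{i+k})$, with $0\le i\le L$ and $0\le k<n$, and let $H^\ep=H+E$. The subscripts $1$ and $2$ select the first and the last $L$ rows. Put
\[
W_m=(z_j^k)_{1\le j\le s,\ 0\le k<m},\qquad X={\rm diag}(x_j),\qquad \Lambda={\rm diag}(z_j).
\]
Then $H_1=W_L^TXW_n$ and $H_2=H_1\Psi$, where
\begin{equation}\label{psi}
H_1^\dagger=W_n^\dagger X^{-1}(W_L^\dagger)^T,\qquad \Psi=H_1^\dagger H_2=W_n^\dagger\Lambda W_n .
\end{equation}
The nonzero eigenvalues of $\Psi$ are the $z_j$. SS-ESPRIT, Fannjiang's form \cite{F} of ESPRIT \cite{RK}, estimates $\Psi$ by
\[
\hat\Psi=\hat H_1^\dagger H_2^\ep ,
\]
where $\hat H_1$ is the rank-$s$ truncated SVD of $H_1^\ep$. The last column of $\hat\Psi$ is the Tufts--Kumaresan prediction filter \cite{TK}.

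Let $\sigma_s$ and $\sigma_s^\ep$ be the $s$-th singular values of $H_1$ and $H_1^\ep$. The stability theorem of \cite{F} assumes $\rho>2(1-4\pi/M)^{-1/2}$ and small noise, and states that
\begin{equation}\label{old}
\|\hat\Psi-\Psi\|\le\frac1{\sigma_s}\Big(2\,\frac{\|H_2^\ep\|}{\sigma_s^\ep}\,\|E_1\|+\|E_2\|\Big).
\end{equation}
The ratio $\|H_2^\ep\|/\sigma^\ep_s$ is controlled there by the separation and the dynamic range of $x$. The subsequent passage to eigenvalues uses $\|\Psi\|=1$, which we shall see is false in general.

To find how far (\ref{old}) can be improved, define the \emph{amplification factors}
\begin{equation}\label{amp}
\cA(\cS)=\sup_x\ \limsup_{\ep\to0}\ \frac{\sigma_s\,\|\hat\Psi-\Psi\|}{\max\{\|E_1\|,\|E_2\|\}},\qquad \cA_*=\sup_{|\cS|=s}\cA(\cS).
\end{equation}
Only perturbations of the samples are allowed here, so $E$ is always a Hankel matrix. The answer is expressed through
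\[
\Gamma_m=\binom{m+s}{s}\Big/\binom ms=\prod_{j=1}^s\frac{m+j}{m+1-j},\qquad m\ge s.
\]
The inequalities $\log\frac{1+t}{1-t}\ge2t$ for $0\le t<1$ and $\log(1+t)\le t$ give
\begin{equation}\label{size}
\frac{s^2}{m+1/2}\le\log\Gamma_m\le\frac{s^2}{m+1-s}.
\end{equation}
Our main result, Theorems \ref{thm:up} and \ref{thm:low} together, says for the square window that
\begin{equation}\label{main}
\sqrt{\Gamma_n-1}-4\sqrt{2+\frac{s^2}{n+1}}\ \le\ \cA_*\ \le\ 1+\sqrt{2\Gamma_n}.
\end{equation}

\subsection{Earlier work}

Deterministic bounds for related algorithms were given by Moitra \cite{Moi} and by Aubel and B\"olcskei \cite{AB}. The closest result is that of Li, Liao and Fannjiang \cite[Lemmas 1 and 3]{LLF}. They bound the matrix error for the subspace form of ESPRIT without any separation, with a prefactor that they estimate by $O(\sqrt s\,4^s)$. They also observe that (\ref{old}) scales as the inverse fourth power of the smallest Vandermonde singular value. Theorem \ref{thm:up} lowers this to the inverse square, with the prefactor $1+\sqrt{2\Gamma_n}$.

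Ding, Epperly, Lin and Zhang \cite{DELZ} obtain optimal frequency rates for random noise. Huang and Liu \cite{HL} obtain optimal super-resolution scaling for separated clumps, working with a matrix similar to the ESPRIT matrix. We know of no earlier lower bound for (\ref{amp}).

The norm of $\Psi$ is tied to extrapolation of exponential sums, studied by K\'os, Denisov and Erd\'elyi (see \cite{Erd}) and by Zhang \cite{Zh}. It is also tied to polynomials with prescribed zeros \cite{LSV,TV}. The tools that we borrow are credited where they are used.

\section{Stability analysis}

Identify $c\in\CC^m$ with the polynomial $c(z)=\sum_{k<m}c_kz^k$. Write $\int$ for the mean over the unit circle and $\|\cdot\|_\infty$ for the supremum there, so that $\|c\|^2=\int|c|^2$. Call a polynomial \emph{annihilating} if it vanishes at every $z_j$. The kernel of the orthogonal projection $P_m=W_m^\dagger W_m$ consists of the annihilating polynomials of degree less than $m$.

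Put $v_k=(z_j^k)_j\in\CC^s$, and for $m\ge s$ define
\[
a_m=W_m^\dagger v_m,\qquad p_m(z)=z^m-a_m(z),\qquad \gamma_m=\|p_m\|^2=1+\|a_m\|^2 .
\]
Then $p_m$ has the least norm among monic annihilating polynomials of degree $m$. It is orthogonal to every annihilating polynomial of lower degree. Consequently
\begin{equation}\label{orth}
\gamma_n\le\gamma_m,\qquad \langle z^{n-m}p_m,\,p_n\rangle=\gamma_n\qquad(s\le m\le n).
\end{equation}
By (\ref{psi}), the last column of $\Psi$ is $a_n$.

Let $\cV$ be the space of sequences $f(k)=\sum_jc_jz_j^k$. The matrix $\Psi^T$ maps $(f(0),\dots,f(n-1))$ to $(f(1),\dots,f(n))$ and vanishes on the orthogonal complement of these vectors. Hence
\begin{equation}\label{var}
\|\Psi\|^2=\max_{0\ne f\in\cV}\frac{\sum_{k=1}^{n}|f(k)|^2}{\sum_{k=0}^{n-1}|f(k)|^2},\qquad
\gamma_m-1=\max_{0\ne f\in\cV}\frac{|f(m)|^2}{\sum_{k=0}^{m-1}|f(k)|^2},
\end{equation}
the second formula being the dual form of the minimality of $a_m$.

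We need to compare $\cV$ with the polynomials of degree less than $s$. The average used for this is a Dirichlet average in the sense of Carlson \cite{Car}. It is also a Hadamard product of the kind appearing in Ruscheweyh's convex hull theorem \cite{Rus}.

\begin{lemma}\label{lem:comp}
Let $m\ge s$ and $w_0\ge w_1\ge\dots\ge w_{m-1}>0$. If $|f(m)|^2\le\sum_{k<m}w_k|f(k)|^2$ for all polynomials $f$ of degree less than $s$, then the same holds for all $f\in\cV$.
\end{lemma}

\begin{proof}
By duality there is $c\in\CC^m$ with $\sum|c_k|^2/w_k\le1$ such that $f(m)=\sum c_kf(k)$ for these polynomials. Thus $F_0(z)=1-\sum c_kz^{m-k}$ has a zero of order $s$ at $1$, and we may write $F_0(z)=\sum_{l=s}^md_l(1-z)^l$.

Let $du$ be the uniform probability measure on the simplex $\{u_j\ge0,\ \sum_{j=1}^s u_j=1\}$. For $|z|<1$ define $B_u$ and $F$ by
\[
\frac1{1-B_u(z)}=\sum_j\frac{u_j}{1-z_jz},\qquad F(z)=\int F_0(B_u(z))\,du .
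\]
The sum has real part greater than $1/2$. So $B_u$ maps the unit disc into itself, and $B_u(0)=0$.

For $t_j>0$, the substitution $u_j=u_j't_j/\sum_iu'_it_i$ has Jacobian $\prod_jt_j\,(\sum_ju'_jt_j)^{-s}$. Therefore
\[
\int\Big(\sum_j u_j/t_j\Big)^{-l}du=\prod_jt_j\int\Big(\sum_ju'_jt_j\Big)^{l-s}du' .
\]
By analyticity this remains true for ${\rm Re}\,t_j>0$. Taking $t_j=1-z_jz$ shows that $F$ is a polynomial of degree at most $m$, divisible by $\prod_j(1-z_jz)$. Since $F(0)=1$, we can write $F(z)=1-\sum c'_kz^{m-k}$, and then $f(m)=\sum c'_kf(k)$ for all $f\in\cV$.

Rogosinski's theorem \cite{Rog} states that composition with an analytic self-map of the disc fixing $0$ does not increase any partial sum of the squared moduli of the Taylor coefficients. By convexity, the average over $u$ does not increase them either. Hence
\[
\sum_{k=r}^{m-1}|c'_k|^2\le\sum_{k=r}^{m-1}|c_k|^2\qquad(0\le r<m).
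\]
Since $1/w_k$ is nondecreasing, summation by parts gives $\sum|c'_k|^2/w_k\le1$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:norm}
For every $\cS$ we have $\gamma_m\le\Gamma_m$ and $\gamma_n-1\le\|\Psi\|^2\le\gamma_n$. Moreover $\sup_{|\cS|=s}\|\Psi\|=\kappa$, where $\kappa\ge1$ is determined by
\[
\kappa^2+\kappa^{-2}=\Gamma_n+\frac{1-s^2/n^2}{\Gamma_n}.
\]
As all frequencies tend to $0$, $\|\Psi\|\to\kappa$ and $\gamma_m\to\Gamma_m$. Finally, $\|\Psi\|=1$ if and only if $z_1^n=\dots=z_s^n$.
\end{theorem}

\begin{proof}
Let $\cD_m=\det W_mW_m^*$. The determinant formula for a rank-one update gives $\gamma_m=\cD_{m+1}/\cD_m$. We set $1/\gamma_{s-1}=1/\Gamma_{s-1}=0$.

With $N=W_nW_n^*$, the squares of the nonzero singular values of $\Psi$ are the eigenvalues of
\[
N^{-1/2}\Lambda N\Lambda^*N^{-1/2}=I+N^{-1/2}(v_nv_n^*-v_0v_0^*)N^{-1/2}.
\]
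This matrix has determinant $1$, at most one eigenvalue above $1$, and at most one below. It is the identity exactly when $v_nv_n^*=v_0v_0^*$, which proves the last assertion. We have $v_n^*N^{-1}v_n=\gamma_n-1$ and $1-v_0^*N^{-1}v_0=\cD_{n-1}/\cD_n$. Taking the trace gives
\begin{equation}\label{trace}
\|\Psi\|^2+\|\Psi\|^{-2}=\gamma_n+1/\gamma_{n-1}.
\end{equation}
Since $0\le1/\gamma_{n-1}\le1/\gamma_n$, it follows that $\gamma_n-1\le\|\Psi\|^2\le\gamma_n$.

Now let all $z_j\to1$. The divided differences of $z\mapsto z^k$ at $z_1,\dots,z_{j+1}$, for $0\le j<s$, form a basis of $\cV$ and tend to $\binom kj$. So the maxima in (\ref{var}) tend to the corresponding maxima over polynomials of degree less than $s$.

The ratio $\cD_{m+1}/\cD_m$ is a ratio of Gram determinants and can be computed in any basis of $\cV$. The monic orthogonal polynomial of degree $j$ on $\{0,\dots,m-1\}$ has squared norm $C_j\prod_{i=-j}^j(m+i)$, with $C_j$ independent of $m$ \cite[\S2.8]{Sz}. Thus
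\[
\gamma_m\to\prod_{j=0}^{s-1}\frac{m+1+j}{m-j}=\Gamma_m .
\]
Directly from the definition,
\begin{equation}\label{rec}
1/\Gamma_{m-1}=(1-s^2/m^2)/\Gamma_m ,
\end{equation}
so (\ref{trace}) gives $\|\Psi\|\to\kappa$.

Lemma \ref{lem:comp} with all weights equal to $\Gamma_m-1$ now gives $\gamma_m\le\Gamma_m$. If $s=1$, then $\|\Psi\|=\kappa=1$. If $s\ge2$, the polynomial $f(k)=k$ shows that $\kappa>1$. The inequality $\|\Psi\|\le\kappa$ is equivalent to
\[
|f(n)|^2\le\kappa^2|f(0)|^2+(\kappa^2-1)\sum_{k=1}^{n-1}|f(k)|^2\qquad(f\in\cV).
\]
This holds for polynomials of degree less than $s$, and its weights are nonincreasing. Lemma \ref{lem:comp} applies again.
\end{proof}

We can now replace the ratio $\|H_2^\ep\|/\sigma_s^\ep$ in (\ref{old}) by $\|\Psi\|$, which does not involve the amplitudes.

\begin{theorem}\label{thm:up}
For any frequencies and amplitudes, if $\|E_1\|<\sigma_s$ then
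\begin{equation}\label{new}
\|\hat\Psi-\Psi\|\le\frac{\sqrt2\,\|\Psi\|\,\|E_1\|+\|E_2\|}{\sigma_s-\|E_1\|}.
\end{equation}
In particular $\cA(\cS)\le1+\sqrt2\,\|\Psi\|$ and $\cA_*\le1+\sqrt2\,\kappa\le1+\sqrt{2\Gamma_n}$.
\end{theorem}

\begin{proof}
By Weyl's inequality, $\sigma_s^\ep\ge\sigma_s-\|E_1\|>0$. So $\hat P=\hat H_1^\dagger H_1^\ep$ is an orthogonal projection of rank $s$. From $H_2^\ep=H_1^\ep\Psi+E_2-E_1\Psi$ we obtain
\begin{equation}\label{split}
\hat\Psi-\Psi=\hat H_1^\dagger(E_2-E_1\Psi)-(I-\hat P)\Psi .
\end{equation}
The two terms have orthogonal ranges. The first has norm at most $(\|E_2\|+\|E_1\|\|\Psi\|)/\sigma_s^\ep$.

For the second, note that $\Psi=P_n\Psi$ and $(I-P_n)H_1^*=0$. As $P_n$ and $\hat P$ have equal rank,
\[
\|(I-\hat P)P_n\|=\|(I-P_n)\hat P\|=\|(I-P_n)E_1^*(\hat H_1^\dagger)^*\|\le\|E_1\|/\sigma_s^\ep .
\]
Finally use $(t^2+(t+t')^2)^{1/2}\le\sqrt2\,t+t'$ for $t,t'\ge0$.
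\end{proof}

\begin{corollary}\label{cor:sep}
If $s\ge2$ and $\rho>2$, then
\[
\|\Psi\|^2\le\frac{\rho}{\rho-2},\qquad \cA(\cS)\le1+\sqrt{\frac{2\rho}{\rho-2}}.
\]
For the balanced window, also $\sigma_s\ge M\,\frac{\rho-2}{2\rho}\min_j|x_j|$.
\end{corollary}

\begin{proof}
We use the large sieve bound $W_mW_m^*\succeq(m-1/\delta)I$ \cite{MV,AB2}. Since $s\le1/\delta$ and $n\ge M/2$,
\[
\gamma_n\le1+\frac{s}{n-1/\delta}\le\frac{n\delta}{n\delta-1}\le\frac\rho{\rho-2}.
\]
For the balanced window $L\ge M/2$ as well, and the bound on $\sigma_s$ follows from $H_1=W_L^TXW_n$.
\end{proof}

\begin{remark}
The largest amplitude has disappeared from the error bound. Corollary \ref{cor:sep} also shows that, in the range of separations considered in \cite{F}, the use of $\|\Psi\|=1$ affects only a constant depending on $\rho$.
\end{remark}

\section{Lower bounds}

For arbitrary matrices $E_1,E_2$ it is easy to make the first term of (\ref{split}) large. For noise in the samples, its last column is $\hat H_1^\dagger$ applied to the noise filtered by $p_n$. We therefore need amplitudes for which the weakest singular direction of $H_1$ can be reached by such filtered noise. The plan is to make $H_1^\dagger$ close to the rank-one matrix $a_na_L^T$.

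We shall repeatedly use the fact that a Hankel matrix with entries $\int\psi z^{i+k}$ has norm at most $\|\psi\|_\infty$. Let $\beta_m$ be the least value of $\|q\|_\infty$ over monic annihilating polynomials $q$ of degree $m$.

\begin{lemma}\label{lem:sup}
For $m\ge s$,
\[
\gamma_m\le\beta_m^2\le\min\Big\{(m+1)\gamma_m,\ \Big(2+\frac{s^2}{m+1}\Big)\Gamma_m\Big\}.
\]
\end{lemma}

\begin{proof}
The left inequality holds because $\|q\|\le\|q\|_\infty$. The polynomials $p_s,\dots,p_m$ are orthogonal, so Bessel's inequality gives
\[
K(z):=\sum_{l=s}^m|p_l(z)|^2/\gamma_l\le m+1\qquad(|z|=1).
\]
By the Fej\'er--Riesz theorem, $K=|q|^2$ on the circle for some $q$ of degree $m$ with all its zeros in the closed disc. This $q$ is annihilating. By Jensen's formula its leading coefficient satisfies $\log|q_m|^2=\int\log K$.

Put $S_m=\sum_{l=s}^m1/\gamma_l$. Then $K/S_m$ is a convex combination of the $|p_l|^2$, and $\int\log|p_l|\ge0$ since $p_l$ is monic. Concavity of the logarithm gives $|q_m|^2\ge S_m$. Thus $\beta_m^2\le(m+1)/S_m$.

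The first upper bound follows from $S_m\ge1/\gamma_m$. For the second, Theorem \ref{thm:norm} gives $S_m\ge\sum_{l=s}^m1/\Gamma_l$. We claim that this sum is at least $g_m/\Gamma_m$, where $g_m=(m+1)^2/(2m+2+s^2)$. By (\ref{rec}) and induction, it suffices to check that for $l\ge s$
\[
g_l\le1+\Big(1-\frac{s^2}{l^2}\Big)g_{l-1}=\frac{l^2+2l}{2l+s^2}.
\]
This is equivalent to $s^2\le2l^2+2l$, which is true.
\end{proof}

The next lemma supplies the amplitudes. It adapts the classical description of inverse Hankel matrices as Bezoutians \cite{HR}.

\begin{lemma}\label{lem:bez}
For $s\le m\le n$ there is a diagonal matrix $T$ such that
\[
W_n^\dagger T(W_m^\dagger)^T=a_na_m^T-R,\qquad\|R\|\le\beta_m .
\]
If $m=n$, then also $\|W_n^\dagger T\Lambda^{-1}(W_n^\dagger)^T\|\le\beta_n$.
\end{lemma}

\begin{proof}
Let $q$ attain $\beta_m$, and set $q_l=0$ for $l<0$. Let $B$ be the $n\times m$ coefficient matrix of
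\[
B(z,w)=z^{n-m}\sum_{0\le i,k<m}q_{i+k-m}\,z^iw^k .
\]
It is a Hankel matrix padded with zero rows, so $\|B\|\le\beta_m$. For $0\le l<m$,
\[
(z-w)\sum_{i=l+1}^{m-1}z^iw^{m+l-i}=z^mw^{l+1}-z^{l+1}w^m .
\]
Multiplying by $q_l$ and summing over $l$, we get
\[
(z-w)\big(z^nw^m-B(z,w)\big)=z^{n-m}\big(zw^mq(z)-wz^mq(w)\big).
\]
The right side vanishes at every pair $(z_j,z_l)$. Hence $T=v_nv_m^T-W_nBW_m^T$ is diagonal. The first assertion follows with $R=P_nBP_m^T$.

If $m=n$, let $\tilde B=(q_{i+k+1-n})_{0\le i,k<n}$, so that $\|\tilde B\|\le\beta_n$. Its generating polynomial satisfies
\[
w\tilde B(z,w)=B(z,w)+w^n\big(q(z)-z^n\big).
\]
Therefore $T\Lambda^{-1}=-W_n\tilde BW_n^T$, and the matrix in the second assertion is $-P_n\tilde BP_n^T$.
\end{proof}

The noise is chosen as follows. Given polynomials $c,d$ with $\deg c+\deg d\le M$, take a unimodular function $\psi$ with $\psi cd=|cd|$ on the circle, and set $\ep_k=\int\psi z^k$. Every Hankel matrix formed from consecutive entries of $\ep$ then has norm at most $1$, and
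\begin{equation}\label{noise}
\sum_{i,k}\ep_{i+k}\,c_id_k=\int|cd| .
\end{equation}

\begin{theorem}\label{thm:low}
For $s\le L\le n$ and every $\cS$,
\[
\cA(\cS)\ge\frac{\gamma_n-1}{\sqrt{\gamma_L-1}}-4\sqrt{L+1}.
\]
Moreover,
\[
\cA_*\ge\frac{\Gamma_n-1}{\sqrt{\Gamma_L-1}}-4\sqrt{2+\frac{s^2}{L+1}} .
\]
\end{theorem}

\begin{proof}
Write $a=a_n$, $b=a_L$ and $\beta=\beta_L$. Take the noise (\ref{noise}) with $c=b$ and $d=p_n$. Let $E'$ be the $L\times(n+1)$ matrix $(\ep_{i+k})$. The last column of $E_2-E_1\Psi$ is $v=E'p_n$, and $\|v\|\le\sqrt{\gamma_n}$. Since $b=z^L-p_L$, (\ref{orth}) gives
\[
b^Tv=\int|bp_n|\ge|\langle z^{n-L}b,\,p_n\rangle|=\gamma_n-1=\|a\|^2 .
\]

Fix any amplitudes, use the noise $t\ep$, and let $t\to0$. Then $\hat H_1^\dagger\to H_1^\dagger$, because the rank stays equal to $s$. The two terms in (\ref{split}) have orthogonal ranges, and $\sigma_s=1/\|H_1^\dagger\|$. It follows that
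\begin{equation}\label{test}
\|Gv\|\le\cA(\cS)\,\|G\|
\end{equation}
for $G=H_1^\dagger$. By (\ref{psi}) and continuity, (\ref{test}) holds for $G=W_n^\dagger T(W_L^\dagger)^T$ with any diagonal $T$, invertible or not.

Take $G=ab^T-R$ from Lemma \ref{lem:bez}. Then $\|Gv\|\ge\|a\|^3-\beta\sqrt{\gamma_n}$ and $\|G\|\le\|a\|\|b\|+\beta$, so
\[
\cA(\cS)\ge\frac{\|a\|^3-\beta\sqrt{\gamma_n}}{\|a\|\|b\|+\beta}
=\frac{\|a\|^2}{\|b\|}-\beta\,\frac{\|a\|^2/\|b\|+\sqrt{\gamma_n}}{\|a\|\|b\|+\beta}.
\]
Recall that $\|a\|\le\|b\|$. If $\|a\|\ge1$, the last numerator is at most $(1+\sqrt2)\|a\|$ and the last denominator is at least $\|a\|\sqrt{\gamma_L/2}$. Hence
\begin{equation}\label{key}
\cA(\cS)\ge\frac{\gamma_n-1}{\sqrt{\gamma_L-1}}-\frac{4\beta_L}{\sqrt{\gamma_L}} .
\end{equation}
If $\|a\|<1$, the right side of (\ref{key}) is negative, so (\ref{key}) holds in all cases.

The first upper bound of Lemma \ref{lem:sup} gives the estimate for $\cA(\cS)$. The second gives the estimate for $\cA_*$ on letting all frequencies tend to $0$.
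\end{proof}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] For the square window, (\ref{main}) holds, and for every $\cS$
\[
\|\Psi\|-1-4\sqrt{n+1}\le\cA(\cS)\le1+\sqrt2\,\|\Psi\| .
\]
As $s^2/M\to\infty$, every limit point of $\cA_*/\sqrt{\Gamma_n}$ lies in $[1,\sqrt2]$.
\item[(b)] For the balanced window, $\cA_*=\Gamma_n^{1/2+o(1)}$ as $s^2/M\to\infty$. Along any sequence of pairs $(M,s)$, the factor $\cA_*$ stays bounded if and only if $s=O(\sqrt M)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) combines Theorems \ref{thm:norm}--\ref{thm:low} with (\ref{size}). For (b) we must also treat $L=n-1$. If $s\le n/2$, then $1-s^2/n^2\ge3/4$. If $n/2<s<n$, then $1-s^2/n^2\ge1/n\ge n/(4s^2)$. By (\ref{size}) and (\ref{rec}),
\begin{equation}\label{par}
\Gamma_{n-1}=\Gamma_n^{1+o(1)}\qquad\text{as }s^2/M\to\infty,
\end{equation}
and the asymptotic formula follows. If $s=O(\sqrt M)$, then $\Gamma_n$ is bounded by (\ref{size}).
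\end{proof}

\subsection{Separation below two Rayleigh lengths}

The frequencies need not coalesce to produce large amplification. Moitra \cite{Moi} showed that $W_n$ can be exponentially ill-conditioned below the critical separation. The next result shows that the error can be exponentially large even after $1/\sigma_s$ has been factored out. Its proof follows Soundararajan's argument for the Erd\H{o}s--Tur\'an theorem \cite{Sou}.

\begin{theorem}\label{thm:res}
Let the window be square, $0<\rho<2$, and $2\le s\le\min\{n,M/\rho\}$. The set $\cS=\{j\rho/M:0\le j<s\}$ has separation $\rho$ RL and satisfies
\[
\cA(\cS)\ge\exp\Big(\frac{\pi(2-\rho)^2s^2}{64(M+1)}\Big)-5\sqrt{n+1}.
\]
\end{theorem}

\begin{proof}
The zeros $\zeta_1,\dots,\zeta_n$ of $p_n$ lie in the closed disc, since reflecting an exterior zero would reduce the norm. So $\int\log|p_n|=0$, and by Jensen's inequality
\[
\int\big|\log|p_n|\big|=\int\log^+|p_n|^2\le\log(1+\gamma_n).
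\]

Parametrize the circle by $z=e^{2\pi i\theta}$. The points $z_j$ lie in an arc $I$ of length $\rho s/(2n)$. Put $\xi=s(1-\rho/2)$ and $h=\xi/(4n)$. Enlarge $I$ by $h$ at each end to get an arc $J$, of length $(s-\xi/2)/n\le1$. Let
\[
g=1_J*\tau,\qquad \tau(\theta)=h^{-1}(1-|\theta|/h)_+ .
\]
Then $g\ge0$, $g=1$ on $I$, and $\hat g(0)=|J|$. Since $\hat\tau\ge0$,
\[
\sum_m|m|\,|\hat g(m)|\le\frac1\pi\sum_m\hat\tau(m)=\frac1{\pi h}.
\]

Extend $g$ harmonically to the disc, where it remains nonnegative. For $|\zeta|\le1$ and $m\ge1$ we have $\int z^m\log|z-\zeta|=-\zeta^m/(2m)$. Therefore
\[
\frac\xi2=s-n|J|\le\sum_{k=1}^ng(\zeta_k)-n\hat g(0)
=-2\int\log|p_n|\sum_m|m|\,\hat g(m)z^m\le\frac{2\log(1+\gamma_n)}{\pi h}.
\]
Thus
\[
\log(1+\gamma_n)\ge\frac{\pi\xi^2}{16n}=\frac{\pi(2-\rho)^2s^2}{32(M+1)} .
\]
Apply Theorem \ref{thm:low} together with $\sqrt{\gamma_n-1}\ge\sqrt{\gamma_n+1}-\sqrt2$.
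\end{proof}

\subsection{The subspace form of ESPRIT}

The form of ESPRIT studied in \cite{LLF,HL} starts from an orthonormal basis $\hat U$ of the leading $s$-dimensional left singular space of $H^\ep$, and computes $\hat\Theta=\hat U_1^\dagger\hat U_2$. Let $U$ be an orthonormal basis of the range of $H$, and let $\Theta=U_1^\dagger U_2$. For small noise, fix $\hat U$ by requiring that $U^*\hat U$ be positive definite. Define
\[
\cA'(\cS)=\sup_x\ \limsup_{\ep\to0}\ \frac{\sigma_s(H)\,\|\hat\Theta-\Theta\|}{\|E\|},\qquad \cA'_*=\sup_{|\cS|=s}\cA'(\cS).
\]

\begin{theorem}\label{thm:sub}
Let $M$ be even and $s\le L=M/2$, so that $n=L+1$. Then
\[
\frac{(\Gamma_n-1)^{5/2}}{\Gamma_n^{3/2}\sqrt{2+s^2/(n+1)}}-2\sqrt{\Gamma_L}\ \le\ \cA'_*\ \le\ \sqrt{\Gamma_L}\,(1+\kappa).
\]
In particular $\cA'_*=\Gamma_n^{1+o(1)}$ as $s^2/M\to\infty$.
\end{theorem}

\begin{proof}
Here $H=W_n^TXW_n$. Put $G=H^\dagger$ and $\Pi=UU^*=P_n^T$. Then $U\Theta U^*=\Psi^T$, and $\|U_1^\dagger\|^2=\gamma_L$ by (\ref{var}).

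If $\hat H$ is the rank-$s$ truncation of $H^\ep$, then $(I-\Pi)\hat U=(I-\Pi)E\hat H^\dagger\hat U$. The normalization of $\hat U$ gives $U^*\hat U=I+O(\|E\|^2)$. Hence
\[
\hat U=U+D+O(\|E\|^2),\qquad D=(I-\Pi)EGU .
\]
Since $U_2=U_1\Theta$,
\[
\hat\Theta-\Theta=\hat U_1^\dagger(\hat U_2-\hat U_1\Theta)=U_1^\dagger(D_2-D_1\Theta)+O(\|E\|^2).
\]
This gives $\cA'(\cS)\le\sqrt{\gamma_L}\,(1+\|\Psi\|)$, and the upper bound follows from Theorem \ref{thm:norm}.

For the lower bound write $a=a_n$ and $b=a_L$. Take the noise (\ref{noise}) with $c=p_L$ and $d=a$. By (\ref{orth}),
\[
p_L^TEa\ge|\langle zp_L,\,a\rangle|=\|a\|^2 .
\]
The unit vector $f=\bar a/\|a\|$ lies in the range of $\Pi$. Put
\[
w=(D_2-D_1\Theta)U^*f,\qquad r=EG\Psi^Tf .
\]
The vector $UU_1^\dagger w$ is the least squares fit to $w$ from $\cV$, continued by one sample. Its last entry is therefore $b^Tw$, and so $\|U_1^\dagger w\|\ge|b^Tw|$.

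Next, $D\Theta U^*f=(I-\Pi)r$. As polynomials of degree less than $n$, we have $b=z^L-p_L$, $(I-P_n)z^L=p_L/\gamma_L$ and $(I-P_n)p_L=p_L$. Thus
\[
b^TD_1\Theta U^*f=\big((I-P_n)b\big)^Tr=-(1-1/\gamma_L)\,p_L^Tr .
\]
Also $|b^TD_2U^*f|\le\|b\|\|G\|$. Scaling the noise to zero, we conclude that
\begin{equation}\label{test2}
(1-1/\gamma_L)\,|p_L^TEG\Psi^Tf|\le\big(\cA'(\cS)+\|b\|\big)\|G\| .
\end{equation}
By continuity, (\ref{test2}) holds for $G=W_n^\dagger T\Lambda^{-1}(W_n^\dagger)^T$, with $T$ from Lemma \ref{lem:bez} for $m=n$. For this choice $\|G\|\le\beta_n$ and $G\Psi^T=aa^T-R$, so
\[
|p_L^TEG\Psi^Tf|\ge\|a\|^3-\beta_n\sqrt{\gamma_L}.
\]
Since $1-1/\gamma_L\ge\|a\|^2/\gamma_n$, we obtain
\[
\cA'(\cS)\ge\frac{(\gamma_n-1)^{5/2}}{\gamma_n\beta_n}-2\sqrt{\gamma_L}.
\]
Apply Lemma \ref{lem:sup} and let all frequencies tend to $0$. The asymptotic formula follows from (\ref{size}) and (\ref{par}).
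\end{proof}

\section{Conclusion}

The stability estimate (\ref{old}) can be replaced by (\ref{new}), which requires only $\|E_1\|<\sigma_s$. The remaining factor $\|\Psi\|$ has the exact worst-case value $\kappa$. For the square window and $s^2/M\to\infty$, the resulting worst-case constant cannot be lowered asymptotically by more than a factor $\sqrt2$.

For the balanced window, either a sparsity $s=O(\sqrt M)$ or a fixed separation above $2$ RL keeps the amplification bounded. Theorem \ref{thm:res} shows, for the square window, that no smaller fixed separation does so for all $s$.

The numbers $\Gamma_m$ also replace the factor $4^s$ of \cite{LLF}. The quantity bounded there by $4^s$ is $\|U_1^\dagger\|^2=\gamma_L$, and $\Gamma_L$ is bounded when $s=O(\sqrt L)$. Theorem \ref{thm:sub} shows that, under its assumptions, a factor $\Gamma_L^{1-o(1)}$ is unavoidable for that form of ESPRIT.

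The lower bounds have two limitations. They are normalized by the smallest nonzero Hankel singular value, as in (\ref{old}), and not by a smaller Vandermonde estimate of it. They also concern the ESPRIT matrix, so they limit arguments that pass through its spectral-norm error but do not bound the frequency error from below. The exact constant between $1$ and $\sqrt2$ in Corollary \ref{cor:main} remains open.

\end{document}
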